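\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\is}{\mathbin{\scriptstyle\bullet}}
\newcommand{\Lb}{[\![}
\newcommand{\Rb}{]\!]}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\SG}{\mathcal S^{\mathbb G}}
\newcommand{\SF}{\mathcal S^{\mathbb F}}
\newcommand{\AG}{A^{\mathbb G}}
\newcommand{\CG}{C^{\mathbb G}}
\newcommand{\NG}{N^{\mathbb G}}
\newcommand{\Do}{D^{o,\mathbb F}}
\newcommand{\Gt}{\widetilde G}
\newcommand{\kop}{k^{(op)}}
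\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Optimal stopping under an arbitrary random horizon,\\ with sharp risk bounds for nonnegative rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal stopping in the progressive enlargement $\GG$ of a filtration $\FF$ with a random time $\tau$, for rewards stopped at $\tau$. Choulli and Alsheyab described the value process when the survival process of $\tau$ is positive and the reward is right-continuous with left limits. We remove both conditions. For every reward with finite value and integrable terminal payoff, we compute the Mertens decomposition of the value process from an $\FF$-problem, split its martingale part into three risks, and match the optimal times of the two problems. We then bound these risks uniformly in $(\FF,\tau)$. If the reward is nonnegative and dominated by the martingale of some $\xi\in L^p$, $1<p<\infty$, then every combination of the risks with predictable weights in $[-1,1]$ has $L^p$-norm at most $\max(p,p/(p-1))\|\xi\|_p$. If the reward is signed, its modulus is so dominated and $p\geq2$, then the constant is $2p-1$. Both constants are the best possible.
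\end{abstract}

\section{Introduction}
Let $(\Omega,\cF,P)$ be a complete probability space carrying a filtration $\FF$ that satisfies the usual conditions, and let $\tau$ be a random variable with values in $[0,\infty]$. One may think of $\FF$ as the market information, and of $\tau$ as a default or death time which $\FF$ need not detect. An agent who also sees $\tau$ happen works in the progressive enlargement $\GG$ of $\FF$. For a reward $X$ that is frozen from $\tau$ on, the value process of this agent is
\begin{equation}\label{problem}
\SG_\sigma=\esssup_{\theta\geq\sigma}E[X(\theta)\,|\,\cG_\sigma],
\end{equation}
where $\sigma$ and $\theta$ are $\GG$-stopping times.

Choulli and Alsheyab \cite[Theorems 3.5 and 3.8]{CA} expressed $\SG$ through an $\FF$-Snell envelope and three $\GG$-local martingales, and related the optimal times in the two filtrations. They require that $G_t:=P(\tau>t|\cF_t)$ be positive and that $X$ be right-continuous with left limits (RCLL). For the optimal times, they also require $X$ to be of class (D). They leave open the case where $G$ vanishes, and the case of the general rewards of Kobylanski and Quenez \cite{KQ}. Moreover, the terms of their formula cannot be estimated one at a time, since they can fail to be uniformly integrable even when $X\equiv1$ (Remark \ref{rem:structure}). This raises four questions.
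\begin{enumerate}
\item What is the structure of $\SG$ for an arbitrary $\tau$ and an irregular reward?
\item Can the terms be arranged so that each of them is controlled by the reward, uniformly in $(\FF,\tau)$?
\item What are the best constants in such estimates?
\item Do the minimal and maximal optimal times still correspond?
\end{enumerate}

Theorems \ref{thm:structure} and \ref{thm:times} answer the first and the last question for all rewards with finite value and integrable terminal payoff. We obtain
\[
\SG=\SG_0+L^1+L^2+L^3-\AG-\CG_-,
\]
with explicit terms. The local martingales $L^1,L^2,L^3$ carry the market risk, the risk in the timing of $\tau$, and the residual risk in the payment at $\tau$. Theorem \ref{thm:sharp} deals with the two other questions. Put $p^*:=\max(p,p/(p-1))$ for $1<p<\infty$. If $0\leq X(\theta)\leq E[\xi|\cG_\theta]$ for all $\theta$, with $\xi\in L^p$, then
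\begin{equation}\label{intro}
\Big\|h^0\SG_0+\sum_{i=1}^3\int_0^\infty h^i_t\,dL^i_t\Big\|_p\leq p^*\|\xi\|_p
\end{equation}
for all predictable weights with values in $[-1,1]$, and $p^*$ is optimal. For $p\geq2$, this is already the best constant when all the weights equal one. In that range, separating and reweighting the risks does not worsen the worst case. We also find the best constants for signed rewards when $p\geq2$, and a sharp exponential bound for rewards in $[0,1]$.

The three types of risk are those of Choulli, Daveloose and Vanmaele \cite{CDV}, whose representation theorem treats martingales stopped at $\tau$. Reduction to $\FF$ is developed for reflected backward equations by Aksamit, Li and Rutkowski \cite{ALR}, and for vulnerable options by Li, Liu and Rutkowski \cite{LLR}. Recently, Ouknine and Elmansouri \cite{OE} characterized the transfer of contact conditions across $\tau$, and reconstructed the $\GG$-solution in Brownian Cox models with continuous obstacles. They leave aside the reconstruction of the Mertens components for irregular obstacles and non-Cox times. Theorem \ref{thm:structure} provides it for optimal stopping. The estimates closest to \eqref{intro} that we know are in \cite[Theorem 3.1]{CA2}. They concern a Brownian $\FF$ and $G>0$, hold under an auxiliary probability, and have unspecified constants depending on $p$.

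Our estimates use Burkholder's method of special functions \cite{B84,B91}. His inequality does not apply directly, because the $L^i$ can jump simultaneously, and so they need not be differentially subordinate to their sum. We therefore run through each jump in successive steps. For $p\leq2$, \eqref{intro} is then the product of a Burkholder-type bound and the Garsia--Neveu bound. The sharpness of this product is akin to a result of Os\k{e}kowski \cite{Os} on maximal functions. For $p>2$ the product is $p(p-1)$, and reaching $p$ requires the function of Lemma \ref{lem:F}.

Section 2 fixes the notation and recalls the results we use. Section 3 contains the theorems and their proofs, and Section 4 concludes. Two technical lemmas are proved in the appendix.

\section{Notation and preliminaries on the random horizon}
We first treat a general filtration, and then the enlargement by $\tau$.

\subsection{Conventions, rewards and Snell envelopes}
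Time runs over $[0,\infty]$. We identify this set with $[0,1]$ by an increasing bijection, and freeze filtrations and processes after $1$. Thus $\infty$ is an ordinary date, at which processes may jump. Martingales are closed, and a localizing sequence is an increasing sequence of stopping times with $P(\theta_n<\infty)\to0$. We write $H\is Z$ for the integral over $]0,\cdot]$, $Z_-$ and $Z_+$ for the left and right limits, and $\Delta Z:=Z-Z_-$. Processes of finite variation take the value $0$ at time $0-$.

Let $\HH=(\mathcal H_t)$ satisfy the usual conditions, and let $\cJ(\HH)$ be the set of its stopping times.

\begin{definition}\label{def:reward}
An $\HH$-reward is a family $(X(\theta))_{\theta\in\cJ(\HH)}$ of $\mathcal H_\theta$-measurable variables, with values in $[-\infty,\infty)$ and integrable positive parts, such that $X(\theta)=X(\theta')$ a.s.\ on $\{\theta=\theta'\}$ and
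\[
E|X(\infty)|<\infty,\qquad \sup_\theta E[X(\theta)]<\infty .
\]
This supremum is the value of $X$, and a time attaining it is called optimal.
\end{definition}

This covers the optional processes of class (D) and the nonnegative admissible families with finite value of \cite{KQ}. For the next theorem, see \cite[Section 1]{KQ}, the aggregation theorem of \cite{DL}, and \cite[Appendix I]{DM}. It reduces to the nonnegative case by considering $(X(\theta)-E[X(\infty)|\mathcal H_\theta])^+$.

\begin{theorem}\label{thm:snell}
For an $\HH$-reward $X$, there is a unique optional strong supermartingale $S$, its Snell envelope, with $S_\sigma=\esssup_{\theta\geq\sigma}E[X(\theta)|\mathcal H_\sigma]$ for all $\sigma\in\cJ(\HH)$. Its paths have finite left and right limits, and $E[S_0]$ is the value of $X$. It has a unique Mertens decomposition
\[
S=S_0+M-A-C_-,\qquad C:=\sum_{0\leq s\leq\cdot}(S_s-S_{s+}),
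\]
where $M$ is a RCLL local martingale, $A$ is RCLL, predictable and nondecreasing, and $M_0=A_0=0$. Moreover $E[A_\infty+C_\infty]<\infty$.
\end{theorem}

Here $M$ dominates a martingale, so it is a supermartingale. Hence $E[M_\infty]\leq0$, with equality if and only if $S$ is of class (D).

\subsection{The progressive enlargement}
No assumption is made on $\tau$. Put $D:=I_{\Lb\tau,\infty\Rb}$, and let $\GG$ be the smallest right-continuous filtration containing $\FF$ to which $D$ is adapted. Let $\Do$ be the $\FF$-dual optional projection of $D$, including its mass at $0$. Define
\[
G:={}^{o,\FF}(I_{\Lb0,\tau\Lb}),\quad \Gt:={}^{o,\FF}(I_{\Lb0,\tau\Rb}),\quad m:=G+\Do,\quad \zeta:=\inf\{t:G_t=0\}.
\]
Then $m$ is an $\FF$-martingale, $G$ vanishes on $\Lb\zeta,\infty\Rb$, and $\tau\leq\zeta$. At positive times, $G_-$ is the $\FF$-predictable projection of $I_{\Rb0,\tau\Rb}$ and
\begin{equation}\label{Gtilde}
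\Gt=G+\Delta\Do=G_-+\Delta m .
\end{equation}
Along almost every path, $G$ is bounded away from zero on $\Lb0,\tau\Lb$, and so are $G_-$ and $\Gt$ on $\Rb0,\tau\Rb$; see \cite[Chapter IV]{J}. Let $\cF_\tau$ be generated by the variables $H_\tau$ with $H$ an $\FF$-optional process. For an $\FF$-local martingale $N$, put
\[
\cT(N):=N^\tau-\Gt^{-1}I_{\Rb0,\tau\Rb}\is[N,m],\qquad\text{and let}\qquad \NG:=D-\Gt^{-1}I_{\Rb0,\tau\Rb}\is\Do .
\]
Below, (a) is classical \cite[XX.75]{DMM}, (b) follows from \cite[Theorem 3]{ACJ}, and (c) and (d) are in \cite[Section 2]{CDV}.

\begin{theorem}\label{thm:enl}
The following properties hold.\\
{\rm(a)} A $\GG$-predictable process agrees on $\Rb0,\tau\Rb$ with an $\FF$-predictable one. For $\theta\in\cJ(\GG)$ there is $\rho\in\cJ(\FF)$ with $\theta\wedge\tau=\rho\wedge\tau$. If $\sigma\in\cJ(\FF)$ and $E[\eta^+]<\infty$, then $E[\eta|\cG_\sigma]=G_\sigma^{-1}E[\eta I_{\{\sigma<\tau\}}|\cF_\sigma]$ on $\{\sigma<\tau\}$.\\
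{\rm(b)} $\cT(N)$ is a $\GG$-semimartingale. It is a $\GG$-local martingale if $\Delta N=0$ on $\{\Gt=0<G_-\}$.\\
{\rm(c)} For an $\FF$-optional $H$, the process $H\is\NG$ has integrable variation if and only if $E[|H_\tau|G_\tau\Gt_\tau^{-1}I_{\{\tau>0\}}]<\infty$. In that case it is a $\GG$-martingale.\\
{\rm(d)} If $\eta\in L^1(\cG_\tau)$ and $E[\eta|\cF_\tau]=0$, then $\eta I_{\{\tau>0\}}D$ is a $\GG$-martingale.
\end{theorem}

\section{Optimal stopping up to an arbitrary random time}
In this section, $X$ is a $\GG$-reward with $X(\theta)=X(\theta\wedge\tau)$ for all $\theta$, and $\SG$ is its Snell envelope. The four subsections construct the $\FF$-problem, decompose $\SG$, estimate the terms, and compare the optimal times.

\subsection{The associated $\FF$-reward}
Put $k:=X(\tau)$, and choose a real-valued $\FF$-optional process $\kop$ with $\kop_\tau=E[k|\cF_\tau]$. The dual optional projection of $kD$ is $V:=\int_{[0,\cdot]}\kop\,d\Do$. Extending the reward of \cite{CA}, we set
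\[
\widetilde X(\sigma):=E[X(\sigma)I_{\{\sigma<\tau\}}|\cF_\sigma]+V_\sigma,\qquad\sigma\in\cJ(\FF).
\]

\begin{lemma}\label{lem:red}
{\rm(a)} We have $E[\widetilde X(\rho)]=E[X(\rho\wedge\tau)]$ for all $\rho\in\cJ(\FF)$, and $\widetilde X$ is an $\FF$-reward with the same value as $X$.\\
{\rm(b)} Let $\SF$ be the Snell envelope of $\widetilde X$, $U:=\SF-V$ and $Y:=UG^{-1}I_{\{G>0\}}$. Then
\begin{equation}\label{reduction}
U=GY\qquad\text{and}\qquad\SG=YI_{\Lb0,\tau\Lb}+kD .
\end{equation}
\end{lemma}

\begin{proof}
We have $X(\rho)=X(\rho)I_{\{\rho<\tau\}}+kI_{\{\tau\leq\rho\}}$. Together with Theorem \ref{thm:enl}(a) and $\widetilde X(\infty)=V_\infty$, this gives (a). For $\sigma\leq\rho$ in $\cJ(\FF)$, it also gives $E[X(\rho)I_{\{\sigma<\tau\}}|\cF_\sigma]=E[\widetilde X(\rho)|\cF_\sigma]-V_\sigma$. Hence
\[
U_\sigma=\esssup_{\rho\in\cJ(\FF),\ \rho\geq\sigma}E[X(\rho)I_{\{\sigma<\tau\}}|\cF_\sigma],
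\]
which vanishes on $\{G_\sigma=0\}$.

If $\theta\in\cJ(\GG)$, $\theta\geq\sigma$ and $\theta\wedge\tau=\rho\wedge\tau$, then $\theta\wedge\tau=(\rho\vee\sigma)\wedge\tau$. So Theorem \ref{thm:enl}(a) yields $\SG_\sigma=Y_\sigma$ on $\{\sigma<\tau\}$. Any $\theta\in\cJ(\GG)$ equals an $\FF$-stopping time on $\{\theta<\tau\}$, and $\SG_\theta=k$ on $\{\theta\geq\tau\}$. The optional section theorem now gives \eqref{reduction}.
\end{proof}

\subsection{The structure of the value process}
Let $\SF=\SF_0+M-A-C_-$ be the Mertens decomposition of $\SF$, and put
\[
\overline Y:=(U_--\Delta A)\,G_-^{-1}I_{\{G_->0\}} .
\]

\begin{theorem}\label{thm:structure}
Let $\tau$ be any random time and $X$ any $\GG$-reward stopped at $\tau$.\\
{\rm(a)} The processes
\begin{gather*}
L^1:=\frac{I_{\Rb0,\tau\Rb}}{G_-}\is\cT(M)-\frac{\overline YI_{\Rb0,\tau\Rb}}{G_-}\is\cT(m),\\
L^2:=(\kop-Y)\is\NG,\qquad L^3:=(k-\kop_\tau)I_{\{\tau>0\}}D
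\end{gather*}
are $\GG$-local martingales. With $L:=L^1+L^2+L^3$, the Mertens decomposition of $\SG$ is
\begin{equation}\label{mertens}
\SG=\SG_0+L-\AG-\CG_-,\qquad \AG:=\frac{I_{\Rb0,\tau\Rb}}{G_-}\is A,\qquad \CG:=\sum_{0\leq s\leq\cdot}\frac{\Delta C_s}{G_s}I_{\{s<\tau\}} .
\end{equation}
{\rm(b)} $\SG$ is of class {\rm(D)} if and only if $\SF$ is of class {\rm(D)} and $I_{\{G_-=0\}}\is A=0$.
\end{theorem}

\begin{remark}\label{rem:structure}
Let $\FF$ be trivial and $\tau$ exponential with mean one.\\
{\rm(a)} For $X\equiv1$, the integral with respect to $\NG$ in \cite[Theorem 3.5(a)]{CA} is $1-e^tI_{\{t<\tau\}}$, which is not uniformly integrable. The three processes $L^i$ vanish.\\
{\rm(b)} For $X_t=e^tI_{\{t<\tau\}}$, the envelope $\SF=I_{\Lb0,\infty\Lb}$ is bounded, but $\SG=X$ is not of class {\rm(D)}. So the condition on $A$ in assertion {\rm(b)} cannot be dropped.
\end{remark}

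\begin{proof}[Proof of Theorem \ref{thm:structure}]
We compute the jumps, prove the martingale property, establish \eqref{mertens}, and finally prove (b).

\smallskip\noindent{\bf Part 1.} Since $\Delta U=\Delta M-\Delta A-\Delta V$, \eqref{Gtilde} gives
\begin{equation}\label{jumpM}
\Delta M-\overline Y\Delta m=U+\Delta V-\Gt\,\overline Y\qquad\text{on }\{G_->0\}\cap\Rb0,\infty\Rb .
\end{equation}
On $\{\Gt=0\}$ we have $G=\Delta\Do=0$, and so $U=\Delta V=0$. Thus the right-hand side of \eqref{jumpM} vanishes on this set. Put
\[
\widetilde Y:=(U+\Delta V)\,\Gt^{-1}I_{\{\Gt>0\}},\qquad\widehat Y:=YI_{\Lb0,\tau\Lb}+\kop I_{\Lb\tau\Rb}.
\]
On $\Rb0,\tau\Rb$ we have $\Delta\cT(N)=G_-\Gt^{-1}\Delta N$ and $\Gt(\widetilde Y-Y)=(\kop-Y)\Delta\Do$. Therefore, on $\Rb0,\tau\Rb$,
\begin{equation}\label{steps}
-\Delta\AG=\overline Y-\SG_-,\quad\Delta L^1=\widetilde Y-\overline Y,\quad\Delta L^2=\widehat Y-\widetilde Y,\quad\Delta L^3=\SG-\widehat Y .
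\end{equation}
As $G$ and $V$ are right-continuous, we also have $\Delta\CG=\SG-\SG_+$.

\smallskip\noindent{\bf Part 2.} Let $\rho_n:=\inf\{t:G_t\leq1/n\text{ or }|U_t|>n\}$. Then $P(\rho_n<\tau)\to0$. The times equal to $\rho_n$ on $\{\rho_n<\tau\}$ and to $\infty$ elsewhere form a $\GG$-localizing sequence. Since the $L^i$ are stopped at $\tau$, it suffices to consider $(L^i)^{\rho_n}$.

On $\Rb0,\rho_n\Rb$, the predictable processes $G_-^{-1}$ and $\overline Y$ are locally bounded. So $L^1$ is well defined, and $(L^1)^{\rho_n}=\cT(N^n)$ for the $\FF$-local martingale
\[
N^n:=G_-^{-1}I_{\Rb0,\rho_n\Rb}\is M-\overline YG_-^{-1}I_{\Rb0,\rho_n\Rb}\is m .
\]
By Part 1, $\Delta N^n=0$ on $\{\Gt=0\}$, and Theorem \ref{thm:enl}(b) applies. For $L^2$, we use $GY=U$ and $\Delta\Do\leq\Gt$ to get
\[
E\Big[|\kop_\tau-Y_\tau|\frac{G_\tau}{\Gt_\tau}I_{\{0<\tau\leq\rho_n\}}\Big]\leq E|k|+E\int_{]0,\rho_n]}\frac{|U|}{\Gt}\,d\Do\leq E|k|+n^2+E|U_{\rho_n}|<\infty .
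\]
Hence Theorem \ref{thm:enl}(c) applies. Finally, $L^3$ is a martingale by Theorem \ref{thm:enl}(d).

\smallskip\noindent{\bf Part 3.} By Part 1, $Z:=\SG-\SG_0-L+\AG+\CG_-$ is continuous and null at $0$. Write $Z'\approx Z''$ when $Z'-Z''$ is its initial value plus the absolutely convergent sum of its jumps. It suffices to prove $Z_+\approx0$.

We work on $\{\tau>0\}$, since $Z=0$ elsewhere. Let $u$ and $g$ be $U_+$ and $G$ stopped strictly before $\tau$. They are $\GG$-semimartingales, $g$ and $g_-$ are positive, and
\[
u\approx(M-A-V)^\tau,\qquad g\approx(m-\Do)^\tau,\qquad\SG_+\approx u/g .
\]
It\^o's formula gives, with all integrals restricted to $\Rb0,\tau\Rb$,
\[
\SG_+\approx\frac1{G_-}\is\Big(M-\frac1{G_-}\is[M,m]^c\Big)-\frac{Y_-}{G_-}\is\Big(m-\frac1{G_-}\is[m,m]^c\Big)-\frac{\kop-Y_-}{G_-}\is\Do-\AG .
\]
Along each path, $G_-=\Gt$ and $Y_-=Y$ outside a countable subset of $]0,\tau]$. Moreover $Y_--\overline Y=\Delta\AG$, and for every $\GG$-semimartingale $N$ and every predictable process $B$ of finite variation,
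\begin{equation}\label{yoeurp}
\Delta B\is N=\sum\Delta B\,\Delta N;
\end{equation}
see \cite[Proposition I.4.49]{JS}. So the first two terms together are $\approx L^1$, and the third, with its sign, is $\approx L^2$. Since $L^3\approx0$ and $\CG\approx0$, we get $Z_+\approx0$. This proves (a).

\smallskip\noindent{\bf Part 4.} On $\{G=0\}$ we have $\Delta C=U-U_+=0$. Projecting on $\FF$, we get $E[\CG_\infty]=E[C_\infty]$ and $E[\AG_\infty]=E[I_{\{G_->0\}}\is A_\infty]$. Also $E[\SG_0]=E[\SF_0]$ and $E[\SG_\infty]=E[k]=E[\SF_\infty]$. Hence
\[
E[L_\infty]=E[M_\infty]-E[I_{\{G_-=0\}}\is A_\infty].
\]
Assertion (b) follows from the observation after Theorem \ref{thm:snell}.
\end{proof}

\subsection{The size of the three risks}
A \emph{weight} is a quadruple $h=(h^0,h^1,h^2,h^3)$ with values in $[-1,1]^4$, where $h^0$ is a $\cG_0$-measurable variable and $h^1,h^2,h^3$ are $\GG$-predictable. We set
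\[
\Pi^h:=h^0\SG_0+\sum_{i=1}^3h^i\is L^i,\qquad\Pi:=\SG_0+L .
\]

\begin{theorem}\label{thm:sharp}
Let $\tau$ be any random time, $X$ a $\GG$-reward stopped at $\tau$, and $h$ a weight.\\
{\rm(a)} Let $1<p<\infty$, $\beta\geq0$ and $0\leq\xi\in L^p(\cG_\infty)$ satisfy
\begin{equation}\label{dom}
X(\theta)\leq E[\xi|\cG_\theta]\quad\text{for all }\theta\in\cJ(\GG),\qquad k\geq-\beta\xi .
\end{equation}
Then $\Pi^h$ is a martingale and $\|\Pi^h_\infty\|_p\leq\kappa(p,\beta)\|\xi\|_p$, where
\[
\kappa(p,\beta):=\begin{cases}p+\beta(p-1)&\text{if }p\geq2,\\ \big(p+\beta(p+1)\big)/(p-1)&\text{if }p<2.\end{cases}
\]
In particular, $\kappa(p,0)=p^*$.\\
{\rm(b)} Under the assumptions of {\rm(a)}, $\|\Pi^h_\infty\|_p\leq(p^*-1)\|\Pi_\infty\|_p$.\\
{\rm(c)} If $0\leq X\leq1$, then $E[\exp(\lambda\Pi^h_\infty)]\leq1/(1-\lambda)$ for $0\leq\lambda<1$.\\
{\rm(d)} The constant in {\rm(a)} is the best possible when $p\geq2$ or $\beta=0$. The constants in {\rm(b)} and {\rm(c)} are the best possible. This remains so if $X$ is required to be RCLL, $h$ to be constant, and $\tau$ to be exponential and independent of $\FF$.
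\end{theorem}

\begin{remark}
Taking one weight equal to $1$ and the others to $0$ bounds each $L^i$ separately. If $X$ is an optional process with $\sup_t|X_t|\in L^p$, then \eqref{dom} holds with $\xi=\sup_t|X_t|$ and $\beta=1$, or with $\beta=0$ if $X\geq0$. Optimality in {\rm(d)} refers to general $\xi$.
\end{remark}

The proof rests on two lemmas, which are proved in the appendix. We call $f:\mathbb R^2\to\mathbb R$ \emph{diagonally concave} if it is concave along every line with slope in $[-1,1]$. For a nondecreasing $\psi:\mathbb R\to[0,\infty]$, put
\[
J^\psi_t:=\int_0^t\psi(\SG_{s-})\,d\AG_s+\sum_{0\leq s<t}\psi(\SG_s)\Delta\CG_s .
\]

\begin{lemma}\label{lem:ito}
Let $1<p\leq\infty$ and $\sup_t|\SG_t|\in L^p$. Let $f$ be locally Lipschitz and diagonally concave and, if $p<\infty$, positively homogeneous of degree $p$. For each weight $h$, there is a localizing sequence $(\theta_n)$ such that $\sup_{t\leq\theta_n}|\Pi^h_t|\in L^p$ and the following hold.\\
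{\rm(a)} $E[f(\Pi_{\theta_n},\Pi^h_{\theta_n})]\leq E[f(\SG_0,h^0\SG_0)]$.\\
{\rm(b)} If $f(x-d,y)-f(x,y)\leq\psi(x)d$ for all $x,y$ and all $d>0$, then
\[
E[f(\SG_{\theta_n},\Pi^h_{\theta_n})]\leq E[f(\SG_0,h^0\SG_0)]+E[J^\psi_{\theta_n}].
\]
\end{lemma}

\begin{lemma}\label{lem:F}
Let $p\geq2$, $\beta\geq0$, $\kappa:=p+\beta(p-1)$, $\nu:=\kappa-1$, and
\[
F(x,y):=\begin{cases}\nu^{p-1}\big(\kappa^{2-p}|y|^p-x^p\big)&\text{if }|y|\leq\kappa x,\\ (\nu-p+2)(|y|-x)^p+p\nu x(|y|-x)^{p-1}&\text{if }|y|>\kappa x.\end{cases}
\]
{\rm(a)} $F$ is locally Lipschitz, positively homogeneous of degree $p$, and diagonally concave.\\
{\rm(b)} $F_x(x,y)\geq-p(\nu x^+)^{p-1}$.\\
{\rm(c)} $F(x,y)\leq0$ when $|y|\leq|x|$.\\
{\rm(d)} There is $\gamma>0$ such that $|y|^p-\kappa^pz^p\leq\gamma\big(F(x,y)-(\kappa z-x)^p\big)$ whenever $z\geq0$ and $-\beta z\leq x\leq z$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
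The proof has five parts. In the first three we assume \eqref{dom} and put $z_t:=E[\xi|\cG_t]$. Then $-\beta z\leq\SG\leq z$. Hence $\sup_t|\SG_t|\in L^p$, and $L$ is a martingale.

\smallskip\noindent{\bf Part 1.} We bound $\Pi$ by the duality argument behind the Garsia--Neveu inequality \cite[Chapter VI]{DM}. Put $k':=k+\beta\xi\geq0$, so that $\Pi_\infty+\beta\xi=\AG_\infty+\CG_\infty+k'\geq0$. By \eqref{mertens}, the $\GG$-optional projection of $\AG_\infty-\AG+\CG_\infty-\CG_-+k'$ is $\SG+\beta z\leq(1+\beta)z$.

Let $(\eta_t)$ be a bounded nonnegative martingale with running supremum $\eta^*$. Projection and Fubini's theorem give
\begin{align*}
E[(\Pi_\infty+\beta\xi)\eta_\infty]&\leq E\Big[\int_0^\infty\eta^*_{t-}\,d\AG_t+\sum_{t\geq0}\eta^*_t\Delta\CG_t+k'\eta^*_\infty\Big]\\
&=E\int_{[0,\infty]}(\SG_t+\beta z_t)\,d\eta^*_t\leq(1+\beta)E[\xi\eta^*_\infty].
\end{align*}
By the inequalities of H\"older and Doob, $\|\Pi_\infty+\beta\xi\|_p\leq(1+\beta)p\|\xi\|_p$. Thus
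\begin{equation}\label{garsia}
\|\Pi_\infty\|_p\leq\big(p+\beta(p+1)\big)\|\xi\|_p .
\end{equation}

\noindent{\bf Part 2.} Burkholder's function \cite{B91}
\[
f(x,y):=p(1-1/p^*)^{p-1}\big(|y|-(p^*-1)|x|\big)(|x|+|y|)^{p-1}
\]
is diagonally concave, is nonpositive for $|y|\leq|x|$, and dominates $|y|^p-(p^*-1)^p|x|^p$. So Lemma \ref{lem:ito}(a) gives $\|\Pi^h_{\theta_n}\|_p\leq(p^*-1)\|\Pi_\infty\|_p$. By Doob's inequality $\sup_t|\Pi^h_t|\in L^p$, so $\Pi^h$ is a martingale. Letting $n\to\infty$ proves (b). Combined with \eqref{garsia}, this proves (a) for $p<2$.

\smallskip\noindent{\bf Part 3.} Let $p\geq2$, use the notation of Lemma \ref{lem:F}, and put $\psi(x):=p(\nu x^+)^{p-1}$. The process $b:=\kappa z-\SG$ satisfies $b\geq\nu z\geq\nu(\SG)^+$ and
\[
b=b_0+M'+\AG+\CG_-,\qquad M':=\kappa(z-z_0)-L .
\]
Apply It\^o's formula to $|b_+|^p$, and split each jump into the successive steps $\Delta\AG$, $\Delta M'$ and $\Delta\CG$. Convexity at each step and \eqref{yoeurp} give
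\[
b_t^p\geq b_0^p+p(b_-+\Delta\AG)^{p-1}\is M'_t+p\int_0^tb_{s-}^{p-1}\,d\AG_s+p\sum_{0\leq s<t}b_s^{p-1}\Delta\CG_s .
\]
The last two terms add up to at least $J^\psi_t$. Since $\sup_tb_t\in L^p$, localization yields $E[J^\psi_\theta]\leq E[b_\theta^p]$ for all $\theta\in\cJ(\GG)$.

By Lemma \ref{lem:F}(a)--(c) and Lemma \ref{lem:ito}(b), it follows that
\[
E\big[F(\SG_{\theta_n},\Pi^h_{\theta_n})-b_{\theta_n}^p\big]\leq0 .
\]
Lemma \ref{lem:F}(d) then gives $E|\Pi^h_{\theta_n}|^p\leq\kappa^pE[z_{\theta_n}^p]\leq\kappa^pE[\xi^p]$. Fatou's lemma completes the proof of (a).

\smallskip\noindent{\bf Part 4.} For (c), we use a function of Burkholder's exponential type \cite{B91},
\[
f(x,y):=(1-\lambda w)e^{\lambda(y+w)},\qquad w:=|1-x| .
\]
It is $C^1$, and it is nondecreasing in $x$ for $x\leq1$. Take a line with slope in $[-1,1]$, and parametrize it by $w$ on either side of $x=1$. Then $y+w$ has derivative $c\in[0,2]$, and the second derivative of $f$ is $\lambda^2e^{\lambda(y+w)}\big(c^2(1-\lambda w)-2c\big)\leq0$. So $f$ is diagonally concave.

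Apply Lemma \ref{lem:ito}(b) with $p=\infty$, $\psi=0$ on $(-\infty,1]$ and $\psi=\infty$ elsewhere. Since $0\leq\SG\leq1$, we have $J^\psi=0$. For $x\in[0,1]$ we have $f(x,y)\geq f(0,y)=(1-\lambda)e^{\lambda(y+1)}$, and $f(x,y)\leq e^\lambda$ if $y\leq x$. Hence $(1-\lambda)E[\exp(\lambda\Pi^h_{\theta_n})]\leq1$, and Fatou's lemma gives (c).

\smallskip\noindent{\bf Part 5.} Let $\rho$ and $\tau$ be independent exponential variables with mean $2$, and let $\FF$ be generated by $I_{\Lb\rho,\infty\Rb}$. Then $G_t=e^{-t/2}$, $\NG_t=D_t-(t\wedge\tau)/2$, and $T:=\rho\wedge\tau$ is exponential with mean one. For $0<\alpha<1/p$, put
\[
\xi:=(1-\alpha)e^{\alpha T},\qquad z_t:=E[\xi|\cG_t],\qquad X_t:=(1+\beta)e^{\alpha t}I_{\{t<T\}}-\beta z_t .
\]
We have $z_t=e^{\alpha t}$ for $t<T$, so \eqref{dom} holds. The reward is a supermartingale. Thus $\SG=X$, and $\AG_t=(1+\beta)(1-\alpha)\int_0^{t\wedge T}e^{\alpha s}ds$. Consequently
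\[
\Pi_\infty=k+\AG_\infty=\Big(\frac{1+\beta}{\alpha}-\beta\Big)\xi-\frac{(1+\beta)(1-\alpha)}{\alpha}.
\]
As $\alpha\uparrow1/p$, we have $\|\xi\|_p\to\infty$, and so $\|\Pi_\infty\|_p/\|\xi\|_p\to p+\beta(p-1)$. This shows that (a) is sharp for $p\geq2$.

Now let $\beta=0$. Then $k=0$, $L^3=0$ and $Y_t=e^{\alpha t}I_{\{t<\rho\}}$, whence
\[
L_t=\int_0^{t\wedge T}e^{\alpha s}ds-e^{\alpha T}I_{\{T\leq t\}},\qquad L^2_t=\frac12\int_0^{t\wedge T}e^{\alpha s}ds-e^{\alpha T}I_{\{\tau<\rho,\ T\leq t\}} .
\]
For $h=(0,1,-1,0)$, we obtain
\[
\Pi^h=L^1-L^2=\big(I_{\{\tau<\rho\}}-I_{\{\rho<\tau\}}\big)e^{\alpha T}I_{\Lb T,\infty\Rb},\qquad|\Pi^h_\infty|=\frac{\xi}{1-\alpha}.
\]
Hence $\|\Pi^h_\infty\|_p/\|\xi\|_p\to p/(p-1)$ and $\|\Pi^h_\infty\|_p/\|\Pi_\infty\|_p\to1/(p-1)$. For $p\leq2$, this shows that (a) with $\beta=0$ and (b) are sharp.

For (b) with $p>2$, take the martingale $L^1-L^2$ as a new reward. It satisfies \eqref{dom} with $e^{\alpha T}$ in place of $\xi$ and $\beta=1$. Its terminal payoff is $\cF_\tau$-measurable, and its integrand $\kop-Y$ equals $e^{\alpha t}I_{\{t<\rho\}}$. So its three risks are $L^1$, $-L^2$ and $0$. The same weight $h$ transforms it into $L=\Pi-1$, and the ratio of the norms tends to $p-1$.

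Finally, $X=I_{\Lb0,T\Lb}$ has $\Pi_\infty=T$, which gives equality in (c).
\end{proof}

\subsection{Optimal times in the two filtrations}
Let $\mathbb T^\FF$ be the set of optimal times for $\widetilde X$, and let $\mathbb T^\GG$ be the set of optimal times for $X$ that do not exceed $\tau$. Both are ordered by almost sure inequality.

\begin{theorem}\label{thm:times}
Let $\tau$ be any random time and $X$ any $\GG$-reward stopped at $\tau$.\\
{\rm(a)} The map $\rho\mapsto\rho\wedge\tau$ sends $\mathbb T^\FF$ onto $\mathbb T^\GG$. Its restriction to $\{\rho\in\mathbb T^\FF:\rho\leq\zeta\}$ is an order isomorphism onto $\mathbb T^\GG$.\\
{\rm(b)} $\mathbb T^\GG$ has a least (resp.\ greatest) element $\theta$ if and only if $\mathbb T^\FF$ has a least (resp.\ greatest) element $\rho$. In that case $\theta=\rho\wedge\tau$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:red}(a), $\rho\in\mathbb T^\FF$ if and only if $\rho\wedge\tau\in\mathbb T^\GG$. Since $\tau\leq\zeta$, this is also equivalent to $\rho\wedge\zeta\in\mathbb T^\FF$. Surjectivity follows from Theorem \ref{thm:enl}(a). For $\rho,\rho'\in\cJ(\FF)$, we have $P(\rho'<\rho\wedge\tau)=E[G_{\rho'}I_{\{\rho'<\rho\}}]$, which vanishes exactly when $P(\rho'<\rho\wedge\zeta)=0$. Thus
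\[
\rho\wedge\tau\leq\rho'\wedge\tau\ \text{ a.s.}\quad\Longleftrightarrow\quad\rho\wedge\zeta\leq\rho'\wedge\zeta\ \text{ a.s.},
\]
and (a) is proved.

A monotone surjection preserves least and greatest elements. Conversely, let $\rho\leq\zeta$ correspond to $\theta\in\mathbb T^\GG$. If $\theta$ is least, then $\rho\leq\rho'\wedge\zeta\leq\rho'$ for all $\rho'\in\mathbb T^\FF$. If $\theta$ is greatest, then $\rho'\wedge\zeta\leq\rho$ for all $\rho'\in\mathbb T^\FF$. The time equal to $\rho$ on $\{\rho<\zeta\}$ and to $\infty$ elsewhere is then the greatest element of $\mathbb T^\FF$.
\end{proof}

\section{Conclusion}
For rewards with finite value and integrable terminal payoff, the structure of the value process and the correspondence of the optimal times need neither $G>0$ nor path regularity. Within this class, both extensions proposed in \cite{CA} are therefore obtained. As nothing is assumed on $\tau$, the results also hold under any equivalent probability, such as the measures $\widetilde Q_T$ of \cite{CA}, with all projections computed under that probability.

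The decomposition is also stable. Under \eqref{dom}, the three risks obey $L^p$ bounds that do not depend on $(\FF,\tau)$, and the constants are optimal when $\beta=0$ or $p\geq2$. For $1<p<2$ and $\beta>0$ we have an explicit bound, but we have not determined the best constant.

\appendix
\section{Proofs of Lemmas \ref{lem:ito} and \ref{lem:F}}

\begin{proof}[Proof of Lemma \ref{lem:ito}]
Write $S:=\SG$ and $\eta:=\sup_t|S_t|$.

\smallskip\noindent{\bf Part 1.} We show that the suprema of $|\overline Y|$, $|\widetilde Y|$ and $|\widehat Y|$ over $]0,\tau]$ belong to $L^p$. The process $\widehat Y$ equals $S$ before $\tau$, and equals $E[k|\cF_\tau]$ at $\tau$. By \eqref{steps}, $\overline Y=S-\Delta L$ agrees on $\Rb0,\tau\Rb$ with the $\GG$-predictable projection of $S$. So it is bounded there by $\sup_tE[\eta|\cG_t]\in L^p$.

On $\Rb0,\tau\Rb$, $\widetilde Y$ differs from $\overline Y$ only at the jumps of $M$ or $m$. These are covered by the graphs of a sequence $(\sigma_j)$ in $\cJ(\FF)$. For every $\sigma\in\cJ(\FF)$,
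\[
\Gt_\sigma\widetilde Y_\sigma=U_\sigma+\Delta V_\sigma=E[S_\sigma I_{\{\sigma\leq\tau\}}|\cF_\sigma].
\]
Put $\eta_n:=\max_{j\leq n}|\widetilde Y_{\sigma_j}|I_{\{\sigma_j\leq\tau\}}$ and fix $\lambda>0$. Let $\Lambda$ be the event that $|\widetilde Y_{\sigma_j}|>\lambda$ for some $j\leq n$. Let $\sigma$ be the earliest such $\sigma_j$ on $\Lambda$, and $\infty$ elsewhere. Then $\Lambda\in\cF_\sigma$ and $\{\eta_n>\lambda\}=\Lambda\cap\{\sigma\leq\tau\}$, so
\[
\lambda P(\eta_n>\lambda)\leq E[\Gt_\sigma|\widetilde Y_\sigma|I_\Lambda]\leq E[\eta I_{\{\eta_n>\lambda\}}].
\]
As in Doob's inequality, this bounds $\|\eta_n\|_p$ uniformly in $n$, which proves the claim.

By \eqref{steps}, all jumps of $L^1,L^2,L^3,\AG,\CG$ are dominated by one variable in $L^p$. Let $\theta_n$ be the first time at which
\[
|L^1|+|\Pi^h|+\mathrm{Var}(L^2)+\mathrm{Var}(L^3)+\AG+\CG
\]
exceeds $n$, where $\mathrm{Var}$ denotes the variation process. Then $(\theta_n)$ is localizing, and the supremum of this sum over $[0,\theta_n]$ is in $L^p$.

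\smallskip\noindent{\bf Part 2.} Convolve $f$ with a smooth probability density supported in $[0,\delta]^2$, $\delta\leq1$. This preserves diagonal concavity. It also preserves the hypothesis of (b), because $\psi$ is nondecreasing. By Part 1, dominated convergence applies as $\delta\to0$. So we may replace $f$ by this smooth function. It is no longer homogeneous, but it satisfies $|\nabla f(w)|\leq c(1+|w|)^{p-1}$ when $p<\infty$.

On $\Rb0,\tau\Rb$, define
\[
v_i:=(1,h^i),\quad w_-:=(S_-,\Pi^h_-),\quad w_0:=(\overline Y,\Pi^h_-),\quad w_i:=w_{i-1}+v_i\Delta L^i\quad(i=1,2,3).
\]
By \eqref{steps}, $w_3=(S,\Pi^h)$. Apply It\^o's formula to $f(S_+,\Pi^h)$, and telescope each jump through the points $w_-,w_0,w_1,w_2,w_3,(S_+,\Pi^h)$. In the integral with respect to $L^i$, replace $\nabla f(w_-)$ by $\nabla f(w_{i-1})$. This changes the integral only by the corresponding sum of jumps. Indeed, for $i=1$ this is \eqref{yoeurp}, and for $i=2,3$ we modify the integrand of a Stieltjes integral on a countable set. We obtain
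\[
f(S_t,\Pi^h_t)=f(S_0,h^0S_0)+\sum_{i=1}^3N^i_t+Q_t+B_t,\qquad N^i:=\big(\nabla f(w_{i-1})\cdot v_i\big)\is L^i,
\]
where
\begin{align*}
Q_t&:=\frac12\int_0^tv_1^\top\nabla^2f(w_-)v_1\,d[L^1,L^1]^c\\
&\qquad+\sum_{i=1}^3\sum_{0<s\leq t\wedge\tau}\Big(f(w_i)-f(w_{i-1})-\nabla f(w_{i-1})\cdot v_i\,\Delta L^i\Big)_s,\\
B_t&:=-\int_0^tf_x(w_-)\,d(\AG)^c+\sum_{0<s\leq t\wedge\tau}\big(f(w_0)-f(w_-)\big)_s\\
&\qquad+\sum_{0\leq s<t}\big(f(S_{s+},\Pi^h_s)-f(S_s,\Pi^h_s)\big).
\end{align*}
The series converge absolutely, since $f$ is smooth and the paths are bounded. Diagonal concavity gives $Q\leq0$, and the hypothesis of (b) gives $B\leq J^\psi$.

\smallskip\noindent{\bf Part 3.} It remains to check that each $(N^i)^{\theta_n}$ is a martingale. For $i=1$ the integrand is predictable, and this follows from Part 1 and the inequalities of Burkholder--Davis--Gundy and H\"older. For $i=2,3$, Part 1 and H\"older's inequality show that $(N^i)^{\theta_n}$ has integrable variation.

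By Theorem \ref{thm:enl}(a), the processes $v_i$, $w_0$ and $I_{\Rb0,\theta_n\Rb}$ agree on $\Rb0,\tau\Rb$ with $\FF$-predictable processes. Hence $w_1=w_0+v_1(\widetilde Y-\overline Y)$ agrees there with an $\FF$-optional process, and Theorem \ref{thm:enl}(c) applies to $(N^2)^{\theta_n}$. On $\{\tau>0\}$, the value of $w_2$ at $\tau$ is that of $w_1+v_2(\kop-\widetilde Y)$, which is $\cF_\tau$-measurable. So Theorem \ref{thm:enl}(d) applies to $(N^3)^{\theta_n}$. This proves (b).

For (a), repeat Parts 2 and 3 with $\Pi$ in place of $S$ and $w_0=w_-=(\Pi_-,\Pi^h_-)$. The term $B$ is then absent.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:F}]
$F$ is even in $y$, so we compute for $y\geq0$ and put $a:=y-x$. We call $\{y\leq\kappa x\}$ the inner region and $\{y\geq\kappa x\}$ the outer region. In the latter, $a\geq\nu x$ and $a\geq0$. With $r:=1+\beta$, we have
\[
\nu=r(p-1),\qquad\kappa+\beta=rp,\qquad\nu-p+2=1+\beta(p-1).
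\]

(a) At $(1,\kappa)$, both formulas give $F=\nu^p(\nu+2)$ and $F_y=p\kappa\nu^{p-1}$. By homogeneity, $F$ is locally Lipschitz, and it is $C^1$ off the half-line $\{x\leq0,\ y=0\}$.

Consider a direction $(1,\ell)$ with $|\ell|\leq1$. In the inner region, the second derivative in this direction is
\[
p(p-1)\nu^{p-1}\big(\ell^2(y/\kappa)^{p-2}-x^{p-2}\big)\leq0 .
\]
In the outer region, with $c:=1-\ell\in[0,2]$, it is
\[
p(p-1)a^{p-3}\Big(c^2\big((\nu-p+2)a+(p-2)\nu x\big)-2c\nu a\Big)\leq p(p-1)\nu a^{p-2}c(c-2)\leq0 .
\]
For $x<0$ we have $F_y(x,0+)=-p(p-2)\kappa|x|^{p-1}\leq0$, so the corner along the half-line is concave. This gives concavity along the relevant lines that avoid the origin. The other lines follow by continuity.

(b) Equality holds in the inner region. In the outer region,
\[
F_x=p\big((p-2)a^{p-1}-(p-1)\nu x\,a^{p-2}\big).
\]
This is nonnegative for $x\leq0$. For $x>0$, it is at least $-p(\nu x)^{p-1}$ by Young's inequality.

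(c) For $x\geq0$, use $\kappa^{2-p}\leq1$. For $x<0$ we have $a\leq2|x|$, and so
\[
F\leq a^{p-1}|x|\big(2(\nu-p+2)-p\nu\big)=-(p-2)(\nu+2)a^{p-1}|x|\leq0 .
\]

(d) Put $u:=\beta/r\in[0,1)$ and $\gamma:=r^{-1}(1-u/p)^{p-2}$. For $x\leq z$ we have $\kappa z-x\geq\nu x^+$. So by (b), $F(x,y)-(\kappa z-x)^p$ is nondecreasing in $x$ on this range, and we may take $x=-\beta z$. By homogeneity and continuity, we may also take $z=1$. We must then show that, for $a\geq\beta$,
\[
\phi(a):=\gamma\big((\nu-p+2)a^p-p\nu\beta a^{p-1}-(rp)^p\big)-(a-\beta)^p+\kappa^p\geq0 .
\]
If $\beta=0$, then $\phi\equiv0$. Let $\beta>0$. Substitution gives $\phi(rp)=0$ and $\phi'(a)=pa^{p-1}\chi(\beta/a)$, where
\[
\chi(s):=\gamma\big(\nu-p+2-(p-1)\nu s\big)-(1-s)^{p-1},\qquad0\leq s\leq1 .
\]
The function $\chi$ is concave. It vanishes at $s_0:=\beta/(rp)=u/p$, because the bracket equals $\kappa/p=r(1-s_0)$ there. Moreover $\chi(0)=(1+(p-2)u)(1-u/p)^{p-2}-1\geq0$, since
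\[
\log(1+(p-2)u)\geq\frac{(p-2)u}{1+(p-2)u}\geq\frac{(p-2)u}{p-u}\geq-(p-2)\log(1-u/p).
\]
Therefore $\chi\geq0$ on $[0,s_0]$ and $\chi\leq0$ on $[s_0,1]$. So $\phi$ attains its minimum over $[\beta,\infty)$ at $a=rp$, where it is zero.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACJ} A. Aksamit, T. Choulli and M. Jeanblanc, On an optional semimartingale decomposition and the existence of a deflator in an enlarged filtration, \emph{S\'eminaire de Probabilit\'es XLVII}, Lecture Notes in Math. 2137, Springer, 2015.
\bibitem{ALR} A. Aksamit, L. Li and M. Rutkowski, Generalized BSDE and reflected BSDE with random time horizon, \emph{Electron. J. Probab.} 28 (2023), no. 40.
\bibitem{B84} D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, \emph{Ann. Probab.} 12 (1984), 647--702.
\bibitem{B91} D. L. Burkholder, Explorations in martingale theory and its applications, \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464, Springer, 1991.
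\bibitem{CA} T. Choulli and S. Alsheyab, Optimal stopping problem under random horizon, arXiv:2301.09836.
\bibitem{CA2} T. Choulli and S. Alsheyab, Linear reflected backward stochastic differential equations arising from vulnerable claims in markets with random horizon, arXiv:2408.04758.
\bibitem{CDV} T. Choulli, C. Daveloose and M. Vanmaele, A martingale representation theorem and valuation of defaultable securities, \emph{Math. Finance} 30 (2020); arXiv:1510.05858.
\bibitem{DL} C. Dellacherie and E. Lenglart, Sur des probl\`emes de r\'egularisation, de recollement et d'interpolation en th\'eorie des martingales, \emph{S\'eminaire de Probabilit\'es XV}, Springer, 1981; and its sequel in \emph{S\'eminaire de Probabilit\'es XVI}, 1982.
\bibitem{DMM} C. Dellacherie, B. Maisonneuve and P.-A. Meyer, \emph{Probabilit\'es et potentiel, Chapitres XVII \`a XXIV}, Hermann, 1992.
\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.
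\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.
\bibitem{J} T. Jeulin, \emph{Semi-martingales et grossissement d'une filtration}, Lecture Notes in Math. 833, Springer, 1980.
\bibitem{KQ} M. Kobylanski and M.-C. Quenez, Optimal stopping time problem in a general framework, \emph{Electron. J. Probab.} 17 (2012), no. 72.
\bibitem{LLR} L. Li, R. Liu and M. Rutkowski, Vulnerable European and American options in a market model with optional hazard process, arXiv:2212.12860.
\bibitem{Os} A. Os\k{e}kowski, Sharp maximal inequalities for the moments of martingales and non-negative submartingales, \emph{Bernoulli} 17 (2011), 1327--1343.
\bibitem{OE} Y. Ouknine and B. Elmansouri, Reflected BSDEs under random horizons: Sharp support criteria, irregular reflection, and Cox reconstruction, arXiv:2610.31988.
\end{thebibliography}
\end{document}
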